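# On Loops in Planning while Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Planning while Learning, an agent must reach a goal in an environment that follows one of a given list of behaviors. Deciding whether this is possible is NP-hard for deterministic behaviors and PSPACE-complete for random ones. We ask how much of the difficulty is due to loops, which let the agent return to a state knowing more than it knew before.

We show that loops cost only a polynomial factor. The problem can be decided in time proportional to the number of *loop-free* histories, times a polynomial in the size of the system. For random behaviors this holds when success is required with probability arbitrarily close to one. In particular, the problem is polynomial for any fixed number of states, however many behaviors and actions there are. The dependence on the number of histories is optimal under the Strong Exponential Time Hypothesis.

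Success with probability exactly one is harder. It too can be decided in polynomial time for a fixed number of states, but it is coNP-complete on systems with linearly many loop-free histories.

## 1. Introduction

Imagine that you are in a cave, holding a stack of maps of which exactly one is correct. According to some maps, the passage on your left ends in a pit. The passage on your right is harmless on all of them, although it only brings you back to where you stand. You take it anyway, since what you see on the way may rule out some maps. Another detour then becomes harmless, and then another. After many rounds you may be able to go left.

This is an instance of *Planning while Learning*, as introduced by Safra and Tennenholtz (1994). They motivate the framework with a detour of this kind: the agent takes an informative action, undoes it, and proceeds from its initial state. Their NP-hardness proof, on the other hand, has no detours. It sends the agent down a one-way corridor with exponentially many ways through. It is natural to ask whether the detours are a second source of hardness.

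The question can be made precise as follows. Let $N$ be the number of histories in which no state is repeated. A system without loops can be solved by searching the tree of these histories, in time $N$ times a polynomial. *Can every system be solved in that time?* Search alone will not do this. A successful plan may have to go around many loops, and the agent may have exponentially many states of knowledge even when $N=1$.

We show that the answer is yes. It remains yes for random behaviors, that is, for multiple-environment Markov decision processes, if we ask for success with probability arbitrarily close to one. That problem was known to be polynomial for a fixed number of *behaviors* (Chatterjee, Doyen, Raskin, & Sankur, 2025). Our result makes it polynomial for a fixed number of *states*, and also on trees with arbitrary back edges. To our knowledge, both consequences are new even for deterministic behaviors. For success with probability exactly one the answer is no, unless P = NP.

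Section 2 defines the framework, and Section 3 introduces loop-free histories and recalls the known bounds. Section 4 gives the algorithm, and Section 5 a matching lower bound. Section 6 treats probability one and parity conditions. Section 7 discusses related work.

## 2. The Basic Framework

Two examples, adapted from Safra and Tennenholtz, may be kept in mind. In the first, a doctor follows a branching treatment protocol. Each treatment may cure the patient, do irreparable harm, advance the protocol, or send the patient back to an earlier stage. The chances depend on an unknown injury, taken from a long list. In the second, a vehicle moves on a large map that is known except at a few junctions. Many routes leave these junctions, and their end-points are correlated.

**Definition 2.1:** A *Planning while Learning system* consists of a finite set $Q$ of observable states, a finite set $\mathcal A$ of actions, an initial state $q_0$, a goal $g\subseteq Q$, and a finite nonempty set $\gamma$ of *behaviors*. A behavior $e$ assigns to each state $q$ and action $a$ a probability distribution $e(q,a)$ on the next state, which we call the *outcome*. The system is *deterministic* if each of these distributions is concentrated on one state.

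States outside $g$ that no action leaves under any behavior may be marked as *traps*. A state that is neither in $g$ nor a trap is *live*. We assume that $q_0$ is live. The actual behavior is fixed, and the agent knows only that it belongs to $\gamma$.

**Definition 2.2:** A *plan* maps each history of states and actions to an action. A system is *solvable* if for every $\varepsilon>0$ some plan reaches $g$ with probability at least $1-\varepsilon$ under every behavior. It is *almost-surely solvable* if some plan reaches $g$ with probability 1 under every behavior.

In a deterministic system, both notions say that some plan reaches $g$ under every behavior. Such a plan is called *satisfactory*. In general, solvability is known as limit-sure winning, or as having value 1. Allowing the plan to randomize changes neither notion (Chatterjee et al., 2025).

We write $s$ for the number of behaviors, $k\ge2$ for the number of actions, $t$ for the number of live states, and $n$ for the size of the representation. The largest support of a distribution $e(q,a)$ has size $b$, and the least positive transition probability is $p$.

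Behaviors are given by tables of rational numbers. For deterministic systems we also allow, where stated, *quasi-moderate* representations. In these, $s$ and $k$ are polynomial in $n$, and outcomes and goal states can be computed and recognized in polynomial time, but $Q$ may be exponentially large.

## 3. A Computational Study

### 3.1 Loop-Free Histories

**Definition 3.1:** A *node* is a history $v=q_0a_1q_1\cdots a_jq_j$ whose states are live and distinct, and all of whose transitions have positive probability under some one behavior. The set of such behaviors is $B(v)$. The *length* $|v|$ is the number of states in $v$. We write $N$ for the number of nodes and $d$ for their greatest length.

The nodes form a tree under the prefix order, with root $r=q_0$. Let $T_w$ be the subtree rooted at $w$. Notice that $d\le t$ and $N\le(kt)^d$.

The agent can keep track of a current node by erasing loops from its history as they close. If it takes action $a$ at node $v$ and the outcome is $q'$, it moves to:

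- the symbol $\top$, if $q'\in g$;
- the symbol $\bot$, if $q'$ is a trap;
- the prefix of $v$ that ends in $q'$, if $q'$ occurs in $v$;
- the child $vaq'$, otherwise.

This only renames the states and does not restrict the agent's memory. We write $e(v,a)$ for $e(q,a)$, where $q$ is the last state of $v$. For $e\in B(v)$, let $\mathrm{succ}_e(v,a)$ be the set of nodes and symbols reached with positive probability under $e$. Every node $x$ in this set has $e\in B(x)$. We set $|\top|=0$ and $|\bot|=\infty$.

**Definition 3.2:** A run started at $w$ *escapes from* $w$ if it reaches $\top$ or a proper prefix of $w$. For $K\subseteq B(w)$, the pair $(w,K)$ is *winning* if for every $\varepsilon>0$ some plan started at $w$ escapes with probability at least $1-\varepsilon$ under every behavior in $K$. Otherwise it is *losing*.

The system is solvable if and only if $(r,\gamma)$ is winning. A winning pair remains winning when $K$ shrinks, and $(w,\emptyset)$ is winning.

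### 3.2 Basic Results

The following results are known.

1. Deciding whether a deterministic system is solvable is NP-complete (Safra & Tennenholtz, 1994).
2. Almost-sure solvability is PSPACE-complete (van der Vegt, Jansen, & Junges, 2023).
3. Solvability is PSPACE-complete. Both problems are polynomial when $s$ is fixed (Chatterjee et al., 2025).

All three hardness results hold without loops among the live states. They say nothing about systems in which $N$ is small.

Such systems are not trivial. Take a single live state, behaviors $e_1,\dots,e_s$, and actions $a_1,\dots,a_s$, where $a_i$ reaches the goal under $e_i$. If $a_i$ otherwise does nothing, then every nonempty subset of $\gamma$ is a possible state of knowledge. Suppose instead that $a_i$ leads to a trap under $e_j$ for $j<i$, and does nothing for $j>i$. Then a satisfactory plan must try $a_1,\dots,a_s$ in that order. Hence we can neither enumerate the states of knowledge nor cut off the search at the first repeated state.

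## 4. On-Line Tractability

Our algorithm reasons about two behaviors at a time. It derives facts of three kinds, whose informal meanings, when $e$ is the actual behavior, are as follows.

- $\mathrm{safe}(v,a,e)$: the agent can learn enough to take $a$ at $v$ without doing anything irrevocable.
- $\mathrm{apart}(v,e,f)$: the agent can rule out $f$ before committing itself at $v$.
- $\mathrm{up}(x,e,i)$: safe actions can lead from $x$ to the goal or to a node of length at most $i$.

Here $v$ is a node, $x$ is a node or one of $\top,\bot$, and $0\le i\le d$. A fact about a node $v$ may mention only behaviors in $B(v)$. The proofs use only the following rules.

**R1.** Derive $\mathrm{up}(x,e,i)$ if $|x|\le i$.

**R2.** Derive $\mathrm{up}(v,e,i)$ from $\mathrm{safe}(v,a,e)$ and $\mathrm{up}(x,e,i)$, if $x\in\mathrm{succ}_e(v,a)$.

**R3.** Derive $\mathrm{apart}(v,e,f)$ from $\mathrm{safe}(v,a,e)$, if $e(v,a)\ne f(v,a)$.

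**R4.** Derive $\mathrm{apart}(v,e,f)$ from $\mathrm{safe}(v,a,e)$ and $\mathrm{apart}(x,e,f)$, if $x\in\mathrm{succ}_e(v,a)$.

**R5.** Derive $\mathrm{apart}(v,e,f)$ from $\mathrm{apart}(u,e,f)$, if $u$ is the parent of $v$.

**R6.** Derive $\mathrm{safe}(v,a,e)$ if for every $f\in B(v)$ we have derived either $\mathrm{apart}(v,e,f)$, or $\mathrm{up}(x,f,|v|)$ for all $x\in\mathrm{succ}_f(v,a)$.

We will show that the system is solvable exactly when $\mathrm{up}(r,e,0)$ is derivable for every $e$.

No fact $\mathrm{up}(\bot,e,i)$ is derivable, and by induction no fact $\mathrm{apart}(v,e,e)$ is derivable. For $e\in B(v)$, put
$$K(v,e)=\{f\in B(v):\ \mathrm{apart}(v,e,f)\text{ is not derivable}\}.$$
Then $e\in K(v,e)$, and rules R3–R5 give two properties.

**(K1)** If $u$ is a prefix of $v$, then $K(v,e)\subseteq K(u,e)$.

**(K2)** If $\mathrm{safe}(v,a,e)$ is derivable and $f\in K(v,e)$, then $f(v,a)=e(v,a)$, and $f\in K(x,e)$ for every node $x\in\mathrm{succ}_e(v,a)$.

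Our first lemma lets an adversary replace the actual behavior by one that has not been ruled out.

**Lemma 4.1:** *If $f\in K(v,e)$, then $K(v,f)\subseteq K(v,e)$.*

**Proof:** We prove two statements, for all $v$, $e$ and $f\in K(v,e)$ together. If $\mathrm{safe}(v,a,e)$ is derivable, so is $\mathrm{safe}(v,a,f)$. If $\mathrm{apart}(v,e,h)$ is derivable, so is $\mathrm{apart}(v,f,h)$. The second statement is the lemma. We use induction on the derivation of the given fact and consider its last rule.

For R3, induction gives $\mathrm{safe}(v,a,f)$, and (K2) gives $f(v,a)=e(v,a)\ne h(v,a)$.

For R4, (K2) gives $x\in\mathrm{succ}_f(v,a)$ and $f\in K(x,e)$. Induction gives $\mathrm{safe}(v,a,f)$ and $\mathrm{apart}(x,f,h)$.

For R5, (K1) gives $f\in K(u,e)$, and induction gives $\mathrm{apart}(u,f,h)$.

For R6, each premise $\mathrm{apart}(v,e,h)$ yields $\mathrm{apart}(v,f,h)$ by induction. The premises $\mathrm{up}(x,h,|v|)$ can be reused unchanged.

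In each case the same rule now derives the required fact. ∎

**Lemma 4.2:** *Let $e\in B(w)$, and suppose that $\mathrm{up}(w,e,|w|-1)$ is not derivable. Then every plan started at $w$ satisfies*
$$\sum_{f\in K(w,e)}\Pr\nolimits_f[\text{no escape from }w]\ \ge\ p^{\,d-|w|+1}.$$

**Proof:** Assume the lemma for longer nodes, and write $K=K(w,e)$. Call $(v,a)$ *safe* if $\mathrm{safe}(v,a,e)$ is derivable. Let $Z$ be the set of nodes reachable from $w$ under $e$ by safe pairs.

No safe pair leads to $\bot$ under $e$, by R6 with $f=e$. No sequence of safe pairs escapes from $w$, by R1, R2 and the hypothesis. Hence $Z\subseteq T_w$. By (K1) and (K2), $K(v,e)=K$ for all $v\in Z$, and all members of $K$ have the same distribution at every safe pair in $Z$.

Consider the histories $H$ at which the plan first chooses a pair that is not safe. The probability $\pi_H$ of such a history is the same under all members of $K$. So is the probability $\pi_\infty=1-\sum_H\pi_H$ of using safe pairs forever. The latter runs do not escape, and they contribute at least $\pi_\infty$ to the sum. It suffices to show that the runs through $H$ contribute at least $\pi_H\,p^{\,d-|w|+1}$.

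Let $(v,a)$ be the pair chosen after $H$. Since R6 does not apply, there are $f\in K$ and $x\in\mathrm{succ}_f(v,a)$ such that $\mathrm{up}(x,f,|v|)$ is not derivable. By R1, $x$ is $\bot$ or a child of $v$. If $x=\bot$, then $f$ alone contributes at least $\pi_Hp$. If $x$ is a child, then (K1) and Lemma 4.1 give
$$K(x,f)\subseteq K(v,f)\subseteq K(v,e)=K.$$
Every member of $K(x,f)$ lies in $B(x)$, so it moves to $x$ with probability at least $p$. A run that does not escape from $x$ does not escape from $w$. Applying the lemma to $x$, $f$ and the remainder of the plan, we get a contribution of at least $\pi_H\,p\cdot p^{\,d-|x|+1}$. This suffices, since $|x|\ge|w|+1$. ∎

For the other direction we need to know what losing pairs look like. If a set of behaviors is minimally losing at $w$, the agent cannot learn anything about it and then return to $w$. This confines the agent to a region of the following kind.

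**Definition 4.1:** A *cell* is a triple $(w,L,Z)$. Here $Z\subseteq T_w$ contains $w$ and the parent of each of its other members, and $L$ is a nonempty set of behaviors with $L\subseteq B(v)$ for all $v\in Z$. Each pair $(v,a)\in Z\times\mathcal A$ must be of one of two types.

- *Idle:* all members of $L$ have the same distribution at $(v,a)$, and all its successors are in $Z$.
- *Fatal:* for some $f\in L$ there is a *witness* $x\in\mathrm{succ}_f(v,a)$. This means that $x=\bot$, or that $x$ is a child of $v$ outside $Z$ and $(x,L\cap B(x))$ is losing.

**Lemma 4.3:** *If $(w,K)$ is losing, then there is a cell $(w,L,Z)$ with $L\subseteq K$.*

**Proof:** Let $L\subseteq K$ be minimal such that $(w,L)$ is losing. Consider pairs $(v,a)$ with $L\subseteq B(v)$. Call such a pair *uniform* if all members of $L$ have the same distribution there. Call it *harmless* if no member of $L$ can lead from it to $\bot$, and every child $x$ to which a member of $L$ can lead has $(x,L\cap B(x))$ winning.

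Let $Z$ be the least set that contains $w$ and is closed under passing to children, under $L$, through uniform harmless pairs. A child determines the pair through which it is entered. Hence a pair in $Z\times\mathcal A$ that is not harmless has its children outside $Z$, and it is fatal.

Suppose that some harmless pair $(v,a)$ with $v\in Z$ is not idle. Then either it is not uniform, or it is uniform and has an outcome that escapes from $w$. We show that $(w,L)$ is then winning, which is a contradiction.

Fix $\eta>0$. A *trial* starts at $w$ and has two parts.

In the outward part, the agent takes the actions recorded in $v$ beyond $w$, for as long as the outcomes are those recorded in $v$. If it arrives at $v$, it takes $a$ once. By uniformity, the probability $\rho>0$ of arriving at $v$ is the same under all members of $L$.

All pairs used in the outward part are harmless. So if the agent has not escaped, it is now at a node of $T_w$, and $(y,L\cap B(y))$ is winning for every prefix $y\ne w$ of that node in $T_w$.

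In the homeward part, whenever the agent is at such a node $y$, it follows a plan that escapes from $y$ with probability at least $1-\eta$ under all of $L\cap B(y)$. This set contains the actual behavior. Each success reduces the length of the current node. Thus, with probability at least $1-d\eta$, the trial ends at $w$ or escapes from $w$.

The agent makes $M$ trials. We may regard their outward parts as $M$ independent samples drawn in advance, some of which go unused if the run ends early.

If $(v,a)$ is uniform and has an escaping outcome, the probability of not escaping is at most $(1-\rho p)^M+Md\eta$.

If $(v,a)$ is not uniform, choose $f_1,f_2\in L$ that give some outcome $q'$ probabilities $p_1<p_2$. Let $X$ be the fraction of trials whose outward part arrived at $v$ and then observed $q'$. After the trials, the agent discards $f_1$ if $X>\rho(p_1+p_2)/2$, and discards $f_2$ otherwise. By the law of large numbers, it discards the actual behavior with probability at most $\delta_M$, where $\delta_M\to0$ and $\delta_M$ does not depend on $\eta$. By minimality, the remaining set is winning at $w$, and the agent follows a plan for it with error at most $\eta$. The probability of not escaping is at most $\delta_M+Md\eta+\eta$.

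In both cases, choosing first $M$ and then $\eta$ makes the error arbitrarily small. ∎

**Lemma 4.4:** *If the system is not solvable, then $\mathrm{up}(r,e,0)$ is not derivable for some $e\in\gamma$.*

**Proof:** Apply Lemma 4.3 to $(r,\gamma)$. For every cell $(w,L,Z)$ obtained, choose a witness for each of its fatal pairs. If the witness is a node $x$, apply Lemma 4.3 to $(x,L\cap B(x))$ to obtain another cell. The process ends, since the roots of the cells get longer.

We claim that for each of these cells $(w,L,Z)$, and for all $v\in Z$ and $e,f\in L$, none of the following facts is derivable:

(a) $\mathrm{safe}(v,a,e)$ with $(v,a)$ fatal;

(b) $\mathrm{up}(v,e,i)$ with $i<|w|$;

(c) $\mathrm{apart}(v,e,f)$.

Otherwise, consider the first such fact in a derivation. Any premise $\mathrm{safe}(v,a,e)$ of this fact concerns an idle pair, since it is not of type (a).

Suppose the fact is of type (b). R1 does not apply, because $|v|\ge|w|$. R2 uses an idle pair, so its other premise is an earlier fact of type (b).

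Suppose it is of type (c). R3 does not apply to an idle pair. R4 needs an earlier fact of type (c). So does R5, because the parent of $v$ lies either in $Z$ or in the preceding cell, whose set of behaviors contains $L$.

Suppose it is of type (a), and let $x$ be the chosen witness. If $x=\bot$, take $f\in L$ that can lead to it. If $x$ is a node, let $(x,L',Z')$ be its cell and take any $f\in L'\subseteq L\cap B(x)$. In both cases $x\in\mathrm{succ}_f(v,a)$, so R6 needs $\mathrm{apart}(v,e,f)$ or $\mathrm{up}(x,f,|v|)$. The former is of type (c). The latter is underivable if $x=\bot$, and otherwise it is of type (b) for the cell of $x$.

This proves the claim. The lemma follows from (b) for the first cell. ∎

Combining the lemmas, we obtain our main result.

**Theorem 4.5:** *Solvability can be decided with $O(Nkbs(s+d))$ operations, and hence in time $N\cdot\mathrm{poly}(n)$. For deterministic systems, $O(k^ds(s+d))$ operations suffice. If the system is not solvable, every plan fails with probability at least $p^d/s$ under some behavior.*

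Here a look-up or comparison of states or probabilities counts as one operation.

**Proof:** By Lemmas 4.2 and 4.4, the system is solvable if and only if every $\mathrm{up}(r,e,0)$ is derivable. Lemma 4.2 with $w=r$ also gives the last assertion.

Rules R1–R5 are Horn clauses. To write R6 in this form, introduce an auxiliary fact for each $(v,a,f)$, derived from the conjunction of $\mathrm{up}(x,f,|v|)$ over $x\in\mathrm{succ}_f(v,a)$. Introduce another for each $(v,a,e,f)$, derived either from that fact or from $\mathrm{apart}(v,e,f)$. R6 is then a single clause with one premise for each $f$.

Let $W=\sum_v|B(v)|\le Ns$. The tree and the clauses can be built with $O(b(s+d))$ operations for each triple $(v,e,a)$, which is $O(Wkb(s+d))$ in all. The consequences of a set of Horn clauses can be computed in linear time (Dowling & Gallier, 1984).

In a deterministic system, a behavior and a sequence of actions determine at most one node. Hence $W\le s(1+k+\dots+k^{d-1})\le2sk^{d-1}$. ∎

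Safra and Tennenholtz call a class of deterministic systems *on-line tractable* if satisfactory plans can be computed in polynomial time. We therefore also want the plan itself. Some care is needed, since moving the initial state may increase $N$ exponentially.

**Theorem 4.6:** *For a solvable deterministic system, a satisfactory plan can be constructed in time $N\cdot\mathrm{poly}(n)$. For a quasi-moderate representation it can be constructed in time $\mathrm{poly}(N,n)$.*

**Proof:** Call $(q,K)$ *feasible* if some plan leads from $q$ to $g$ under all behaviors in $K$. Suppose that a node $x$ ends in $q$, that $K\subseteq B(x)$, and that $(q',K)$ is feasible for every earlier state $q'$ of $x$. Then $(q,K)$ is feasible if and only if the following system is solvable: it starts at $q$, has behaviors $K$, and has the earlier states of $x$ added to its goal. Its nodes correspond to distinct extensions of $x$, so there are at most $N$ of them. Theorem 4.5 thus gives a test for feasibility.

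Given a feasible $(q,K)$, search from $q$ along actions on which all of $K$ agree, visiting only states that are feasible with $K$. Stop at an action that either leads all of $K$ to the goal, or splits $K$ into at least two parts, each feasible at its outcome. Such an action is found, as we see by following any satisfactory plan from $(q,K)$ up to its first split or to the goal. Add the path and the action to the plan, and continue with each part.

Starting from $(q_0,\gamma)$, every pair we test ends a history whose earlier states were feasible with the same or a larger set. Erasing loops gives a node to which the test applies. At most $2s-1$ sets $K$ occur, and each search visits at most $\min(t,N)$ live states. The bounds follow. ∎

A *tree with back edges* is a system in which each live state ends at most one node, so that $N\le t$. The treatment protocol of Section 2 is of this kind when each stage is first entered through a single treatment.

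**Corollary 4.7:** *Solvability is decidable in polynomial time, and the deterministic case is on-line tractable, for each of the following classes:*

1. *systems with bounded $d$, including those with a bounded number of states and deterministic quasi-moderate systems with bounded $d$;*
2. *trees with back edges;*
3. *deterministic systems, given by tables, whose behaviors differ at a bounded number of states.*

**Proof:** In the first two classes $N$ is polynomial. In the third, call the $m$ live states at which behaviors differ *uncertain*. At every other live state, replace the actions by shortcuts, one to each uncertain or goal state that can be reached without passing through an uncertain state. Unused actions lead to a trap. Nothing is learned along the replaced paths, so satisfactory plans translate in both directions. The new system has $d\le2m+1$. ∎

## 5. A Matching Lower Bound

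The factor $N$ in Theorem 4.5 is already needed in systems without loops. The Strong Exponential Time Hypothesis (Impagliazzo & Paturi, 2001) implies that there is no $\delta>0$ for which satisfiability of CNF formulas with $\nu$ variables can be decided in time $2^{(1-\delta)\nu}$ times a polynomial.

**Theorem 5.1:** *Assume this hypothesis. For any fixed $d\ge2$ and $0<\varepsilon<1$, solvability of deterministic systems with $d$ live states cannot be decided in time $k^{d-\varepsilon}\mathrm{poly}(s)$. Consequently, solvability cannot be decided in time $N^{1-\varepsilon}\mathrm{poly}(n)$.*

**Proof:** Given a formula, split its variables into $d$ blocks of size $\lceil\nu/d\rceil$, adding dummy variables if needed. The actions are the $k=2^{\lceil\nu/d\rceil}$ assignments to a block. The live states are $q_0,\dots,q_{d-1}$, and $q_d$ is a trap. There is one behavior for each clause. Under it, action $a$ leads from $q_{i-1}$ to the goal if assigning $a$ to block $i$ satisfies the clause, and to $q_i$ otherwise.

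Until it succeeds, a plan follows a single sequence of $d$ actions. It is satisfactory exactly when this sequence satisfies every clause. The first time bound would therefore decide satisfiability in time $2^{(1-\varepsilon/d)\nu}$ times a polynomial.

These systems have $N\le2k^{d-1}$ and, for fixed $d$, size $O(ks)$. An algorithm with the second time bound would thus violate the first for large enough $d$. ∎

## 6. Extending the Framework

### 6.1 Success with Probability One

An agent that may not err at all can rule out a behavior only by seeing an outcome that is impossible under it. It may be able to rule out $f$ when $e$ is actual, and yet be unable to rule out $e$ when $f$ is actual. This changes the complexity.

Call $(w,K)$ *1-winning* if one plan escapes from $w$ with probability 1 under all of $K$, and *1-losing* otherwise. A pair $(v,a)$ is *$K$-harmless* if, for every $f\in K\cap B(v)$, the set $\mathrm{succ}_f(v,a)$ avoids $\bot$, and every child $x$ in it has $(x,K\cap B(x))$ 1-winning.

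Fix $w$ and $e\in K\subseteq B(w)$. Let $Z(K,e)$ be the least set that contains $w$ and is closed under passing to children, under $e$, through $K$-harmless pairs. A *move* of $(K,e)$ is a $K$-harmless pair $(v,a)$ with $v\in Z(K,e)$, together with an outcome that is possible under $e$. If $e\in L\subseteq K$, then every move of $(K,e)$ is a move of $(L,e)$.

**Definition 6.1:** The pair $(K,e)$ is *stuck* at $w$ if none of its moves escapes from $w$, and each of them is possible under every behavior in $K$.

**Lemma 6.1:** *The pair $(w,K)$ is 1-losing if and only if some $(L,e)$ with $e\in L\subseteq K$ is stuck at $w$.*

**Proof:** If $(L,e)$ is stuck, then $Z=Z(L,e)$ has the following property.

($*$) We have $w\in Z\subseteq T_w$, and $L\subseteq B(v)$ for all $v\in Z$. For each pair in $Z\times\mathcal A$, either all its outcomes under $e$ lead into $Z$ and are possible under all of $L$, or the pair is not $L$-harmless.

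Any set with this property shows that $(w,L)$, and hence $(w,K)$, is 1-losing. Indeed, a plan that escapes with probability 1 under $e$ must, after some history of positive probability, first choose a pair that is not of the first kind. This history has positive probability under all of $L$, and the pair is not $L$-harmless. So either some member of $L$ now leads to $\bot$ with positive probability, or one extension of the history reaches a child $x$ for which $(x,L\cap B(x))$ is 1-losing. That extension has positive probability under every member of $L\cap B(x)$. Under one of them, the rest of the plan fails to escape with positive probability.

Conversely, let $L\subseteq K$ be minimal such that $(w,L)$ is 1-losing, and suppose that no $(L,e)$ is stuck. For each $e\in L$, choose a move of $(L,e)$ that escapes or is impossible under some member of $L$. The agent makes trials as in Lemma 4.3, aimed at these moves in cyclic order. All pairs in the outward parts are $L$-harmless, so the homeward parts can be made to succeed with probability 1.

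If $e$ is the actual behavior, each trial aimed at its move performs that move with a fixed positive probability. Hence, with probability 1, the agent either escapes or returns to $w$ having ruled out some $f\in L$. It then follows a 1-winning plan for $L\setminus\{f\}$. This contradicts the choice of $L$. ∎

**Theorem 6.2:** *Almost-sure solvability can be decided in time $N(s^2+1)^{d-1}\mathrm{poly}(n)$. In particular, it is polynomial for any fixed number of states.*

**Proof:** To decide $(w,K)$, try each $e\in K$ in turn, starting with $J=K$. Compute the moves of $(J,e)$, using recursive calls to decide which pairs are $J$-harmless. Then proceed as follows.

1. If some move escapes, abandon $e$.
2. Otherwise, if some move is impossible under some $f\in J$, delete $f$ from $J$ and repeat.
3. Otherwise $(J,e)$ is stuck, and we answer "1-losing".

If every $e$ is abandoned, we answer "1-winning".

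The first answer is correct by Lemma 6.1. For the second, suppose that $(L,e)$ is stuck for some $L\subseteq K$, and consider the round for $e$. As long as $L\subseteq J$, every move of $(J,e)$ is a move of $(L,e)$. So $e$ is never abandoned, no member of $L$ is deleted, and the procedure answers "1-losing".

A call at $w$ examines at most $s^2$ pairs $(J,e)$. For each of them it makes at most one direct call at any given proper descendant of $w$. Let $C(x)$ be the total number of calls at prefixes of $x$, including $x$. Then $C(r)=1$, and $C(x)\le(s^2+1)C(u)$ when $u$ is the parent of $x$. There are therefore at most $N(s^2+1)^{d-1}$ calls. Every node that a call explores, other than its own, is the subject of a recursive call, so the remaining work is polynomial per call. ∎

Unlike the bound of Theorem 4.5, this one is not polynomial in $N$ and $n$. The next theorem shows that no such bound is possible unless P = NP.

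**Theorem 6.3:** *Almost-sure solvability is coNP-complete for trees with back edges.*

**Proof:** To certify that $(w,K)$ is 1-losing, give $e\in L\subseteq K$ and $Z=Z(L,e)$ satisfying ($*$). For each pair that is not $L$-harmless, point to a transition to $\bot$, or to a child $x\notin Z$ with a recursive certificate for $(x,L\cap B(x))$. These children have disjoint subtrees that avoid $Z$, so each node belongs to at most one of the sets $Z$. The certificate can be checked in time polynomial in $N$ and $n$. This proves membership in coNP.

For hardness, let $\varphi$ be a CNF formula in variables $X_1,\dots,X_\nu$. The live states are $q_0,\dots,q_\nu$ and $o_{i,z}$, for $1\le i\le\nu$ and $z\in\{0,1\}$. The behaviors are the $E_{i,z}$. The transitions are as follows.

- At $q_{i-1}$, the action *test* leads to $o_{i,z}$ under $E_{i,z}$. Under $E_{j,z}$ with $j\ne i$, it leads to each of $o_{i,0}$ and $o_{i,1}$ with probability $1/2$.
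- From $o_{i,z}$, every action returns to $q_{i-1}$.
- The action *next* leads from $q_{i-1}$ to $q_i$.
- At $q_\nu$ there is an action for each clause. Under $E_{i,z}$ it leads to a trap if $X_i=z$ satisfies the clause, and to the goal otherwise.

All other actions lead to a trap. This is a tree with back edges, with $N=3\nu+1$.

Suppose that $\varphi$ is unsatisfiable. The agent tests once at each stage and sees values $z_1,\dots,z_\nu$. The actual behavior is one of the $E_{i,z_i}$. The agent chooses a clause that these values falsify, and it is certain to reach the goal.

Suppose instead that $z_1,\dots,z_\nu$ satisfies $\varphi$, and that some plan succeeds with probability 1 under every behavior. We construct, for $i=0,\dots,\nu$, a history of this plan that arrives at $q_i$ and in which every test at $q_{j-1}$ has given $o_{j,z_j}$. Such a history has positive probability under every $E_{j,z_j}$. Given the history up to $q_{i-1}$, continue under $E_{i,z_i}$. All tests at $q_{i-1}$ give $o_{i,z_i}$, and the plan must eventually take *next*, which extends the history to $q_i$.

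At $q_\nu$ the plan must choose a clause. This clause is satisfied by some $X_j=z_j$, so the plan fails with positive probability under $E_{j,z_j}$, a contradiction. ∎

### 6.2 Parity Conditions

Some tasks never end. Give each live state an integer *priority*. Say that a run succeeds if it reaches $g$, or if it stays among the live states forever and the least priority it sees infinitely often is even. Define solvability as before. Taking $g=\emptyset$ and marking no traps, we get the general value-1 problem of Chatterjee et al. (2025).

An *end component* of $e$ is a nonempty set of pairs $(v,a)$, with $e\in B(v)$, that is closed and strongly connected under the transitions of $e$. It is *even* if the least priority among the last states of its nodes is even. We use three standard facts about finite Markov decision processes (Courcoubetis & Yannakakis, 1995; de Alfaro, 1997):

- Under any plan, the pairs used infinitely often almost surely form an end component, unless the run ends at $\top$ or $\bot$.
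- From a node of an even end component, some plan succeeds almost surely without leaving it.
- The nodes of even end components within a given set of pairs can be found in polynomial time.

**Theorem 6.4:** *Solvability with a parity condition can be decided in time polynomial in $N$ and $n$.*

**Proof:** Count a run that stays in $T_w$ forever and meets the parity condition as escaping from $w$. Add one rule.

**R7.** Derive $\mathrm{up}(v,e,i)$ if $v$ lies in an even end component of $e$, and $\mathrm{safe}(u,a,e)$ has been derived for all its pairs $(u,a)$.

The derivable facts can be computed in time polynomial in $N$ and $n$. We check the four lemmas of Section 4.

Lemma 4.1 is unchanged, since its proof reuses the facts $\mathrm{up}$ without examining their derivations.

In Lemma 4.2, the safe pairs in $Z$ contain no even end component, by R7 and R2. So the runs that use safe pairs forever almost surely do not escape. The rest of the proof stands, since the parity condition ignores finite prefixes.

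In Lemma 4.3, a homeward part may now last forever while meeting the parity condition. This counts as an escape from $w$, so the estimates stand. Moreover, the idle pairs of the resulting cell contain no even end component. If they did, the agent could aim trials at one of its nodes and stay in the component on arrival, making $(w,L)$ winning.

In Lemma 4.4, it remains to exclude that the first forbidden fact comes from R7. The component used by R7 contains a node of $Z$. All its pairs at nodes of $Z$ are idle, and so lead into $Z$. By strong connectivity it consists entirely of idle pairs, which we have just shown to be impossible. ∎

## 7. Related Work

The deterministic framework is due to Safra and Tennenholtz (1994). They show that satisfactory plans have short representations and that deciding their existence is NP-hard. Their bound on plan length removes loops in which nothing is learned. Our concern is with the loops in which something is learned.

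Random behaviors were studied as multiple-environment MDPs by Raskin and Sankur (2014), who concentrate on two environments. The idea of telling behaviors apart by sampling inside a common end component is theirs, and we use it in Lemma 4.3. Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove (2026) extend it to a wider class of partially observable processes.

For many environments, the complexity of the qualitative problems was determined by van der Vegt et al. (2023), Suilen, van der Vegt and Junges (2024), and Chatterjee et al. (2025). Bordais and Raskin (2026) observe that these problems are unchanged under a prior with full support, so our results apply in that setting too. The algorithms in this line of work recurse over sets of environments, and their time bounds are exponential in $s$. For almost-sure winning, Chatterjee et al. also bound the exponent independently of $s$, by merging environments with equal supports. The number of supports is exponential in $k$, however, so this does not give polynomial time for a fixed number of states.

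The principle that a planner need not consider one branch when another offers at least as much information is due to Genesereth and Nourbakhsh (1993). They use it to prune search and to interleave planning with execution, and it underlies our choice of a minimal losing set. Growing a region of actions from which return is guaranteed is a familiar method of safe exploration (Moldovan & Abbeel, 2012; Turchetta, Berkenkamp, & Krause, 2016). What Section 4 adds is that, on the tree of loop-free histories, a rule of this kind involving only pairs of behaviors is complete, even when irreversible steps are necessary.

Unfolding a game until a state repeats goes back at least to Ehrenfeucht and Mycielski (1979). There, play can stop when the first cycle closes, whereas here it cannot. Computing nested least fixed points together is a standard device in model checking (Emerson & Lei, 1986). The reduction of Section 5 combines the use of clauses as environments (van der Vegt et al., 2023) with the splitting of variables into blocks (Pătraşcu & Williams, 2010).

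In general partially observable processes, almost-sure reachability is decidable (Baier, Größer, & Bertrand, 2012), while the value-1 problem is not (Gimbert & Oualhadj, 2010). Theorems 4.5 and 6.3 give a class in which the order of difficulty is reversed.

## 8. Conclusions

An agent that plans while learning faces two tasks. It must choose among ways of going forward, and it must organize the experiments from which it can come back. We have shown that the second task costs only a polynomial factor, for deterministic behaviors and for random behaviors with arbitrarily small risk. The first accounts for the factor $N$, whose exponent cannot be lowered under the Strong Exponential Time Hypothesis. When no risk at all is allowed, loops are a source of hardness in their own right. In every one of these cases, a bounded number of observable states makes reaching the goal decidable in polynomial time.
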